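# Split Federated Learning on Heterogeneous Data Converges to the Model of Least Client Disagreement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence bounds for split federated learning (SFL) treat client drift as an error that vanishes with the learning rate. We show that this picture fails when the server trains a layer that multiplies the client-side parameters, and we determine what happens instead. We study two-layer networks with fixed gates and squared loss, with local training by gradient flow. For every sufficiently small constant learning rate, SFL converges to the solutions of an explicit convex program: each client fits its own data, and the group-lasso norm of the disagreement between clients is minimized. The program involves neither the learning rate, the aggregation period, nor the initialization. We also find the exact asymptotic training loss. With $N$ clients, SFL-V2 reaches a small training loss in $N$ times fewer rounds than federated learning, while sequential split learning stalls. Finally, when clients differ in few coordinates, SFL recovers the population optimum exactly from a near-minimal number of samples. In the same regime, the minimizer of the global training loss has constant error.

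## 1 Introduction

### 1.1 Motivation

Federated learning (FL) [17] trains a full model at every client and averages the copies. Split learning (SL) [20] cuts the model in two and lets the clients take turns with a server. Split federated learning (SFL) [19] combines the two: client-side models are trained in parallel and averaged, and a main server trains the remaining layers. The main server keeps one model per client in SFL-V1 and a single model in SFL-V2.

Han et al. [10] gave the first general convergence analysis of both versions. Their bounds measure progress on the global loss under a fixed smoothness constant, and heterogeneity enters as an error that shrinks with the learning rate. Their experiments show more than their bounds do. With only the end of the network on the server, SFL-V2 beats both FL and SL on highly heterogeneous data, and the gap widens with the number of clients. They leave open both this advantage and the role of the cut layer.

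A smoothness assumption treats the two sides of the cut as arbitrary blocks of coordinates. In a network, however, the server-side weights multiply the client-side activations, so they set the clients' effective learning rate. **This paper determines what SFL converges to when that interaction is taken into account.**

### 1.2 Related Work

**Convergence theories of FL, SL and SFL.** For smooth losses, the drift terms in the bounds for FL [11], SL [13] and SFL [10, 15] vanish with the learning rate. For quadratic losses, the fixed point of FL is known exactly, and it tends to the global minimizer as the learning rate tends to zero [3]. Dachille et al. [5] study the cut layer and ask for a theory of the advantage of SFL-V2. Liang et al. [14] prove cut-dependent stability and excess-risk bounds, and point out that SFL-V2 weights server gradients $N$ times more than client gradients. Their non-convex generalization results require a bounded cumulative step size. None of these works identifies the long-run limit of SFL on a non-convex model.

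**Implicit bias of factorized models.** Gradient flow conserves the difference between the squared norms of adjacent layers [7]. On diagonal networks with an interpolating solution, it selects a limit that depends on the initialization [22].

The closest work to ours is by Saunshi et al. [18]. They analyze Reptile on a two-layer linear network with two opposite tasks and population losses, and show that interpolating between models amplifies the first layer along the task direction. Our growth mechanism is a version of theirs. Collins et al. [4] show that FL learns a shared linear representation. In contrast to these works, we allow arbitrary finite datasets, treat a shared server, and characterize the limit by a convex program.

**Tools.** Group penalties and their reweighted quadratic forms come from multi-task learning [1] and sparse recovery [6]. Khodak et al. [12] deliberately set per-coordinate learning rates from accumulated task displacements. We find that SFL does something similar without being designed to. Our potential function is analogous to the normalized margin of [16], and our recovery proof uses a dual certificate as in [9].

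### 1.3 Challenges and Contributions

**Challenges.** The server-side weights diverge, so no smoothness constant holds along the trajectory. Different weights grow at different rates, so local training finishes almost instantly in some directions and may remain incomplete in others. The terms that select the limit are of relative order $1/t$ in round $t$, as are the errors in a direct linearization. We therefore construct a potential whose errors can be charged to the growth of the weights.

**Contributions.**

- We identify the limit of SFL-V2, SFL-V1 and FL as the solution set of a convex minimum-disagreement program (Theorem 3.5). In general it does not minimize the global loss, however small the learning rate.
- We compute the asymptotic training loss with its exact constant. This separates SFL-V2 from FL by a factor $N$ in rounds, and separates both from SL (Theorem 3.5 and Proposition 3.6).
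- We show that this bias can be useful. Under sparse heterogeneity it gives exact recovery at a rate close to $1/T$, where the minimizer of the global loss fails (Theorem 3.8 and Proposition 3.9).

Section 2 gives the formulation, Section 3 the results, and Section 4 the limitations. All proofs are in the appendix.

## 2 Problem Formulation

### 2.1 Model

There are $N$ equally weighted clients, and the cut layer has $k$ channels. Channel $j$ has a fixed feature map $\psi_j$ with values in $\mathbb R^{d_j}$, a client-side weight $u_j\in\mathbb R^{d_j}$, and a server-side weight $v_j\in\mathbb R$. On input $z$, the client sends the activations $\langle u_j,\psi_j(z)\rangle$. The main server applies the *head* $v$ and predicts

$$\sum_{j=1}^k v_j\langle u_j,\psi_j(z)\rangle .$$

Examples include gated ReLU networks [8], where $\psi_j(z)=\mathbf 1\{\langle g_j,z\rangle>0\}z$, and diagonal linear networks. Another is a frozen backbone followed by a trainable normalization gain and a linear head.

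Let $d=\sum_jd_j$. The predictor is determined by $w=(v_ju_j)_{j\le k}\in\mathbb R^d$. Client $n$ has feature matrix $X_n$, labels $y_n$, and loss

$$F_n(u,v)=L_n(w)=\tfrac12|X_nw-y_n|^2. \tag{1}$$

The global loss is $f=\frac1N\sum_nL_n$.

### 2.2 Algorithm Description

A round consists of $\tau$ iterations with learning rate $\eta$, after which the client-side models are averaged. We follow [10, Sec. 2.2], in which the main server serves every client once per iteration.

We fix the *round length* $h=\eta\tau$ and consider the limit of many local steps. With a shared head, a round is then the flow

$$\dot u_n=-\nabla_uF_n(u_n,v),\qquad \dot v=-\frac\kappa N\sum_{n=1}^N\nabla_vF_n(u_n,v),\qquad 0\le s\le h, \tag{2}$$

followed by $u\leftarrow\frac1N\sum_nu_n(h)$. We compare four algorithms.

- **SFL-V2** is (2) with $\kappa=N$, because the single head takes one step per client.
- **SFL-V1**, with a server-side aggregation period $\tilde\tau$ that stays fixed as $\tau$ grows, is (2) with $\kappa=1$.
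- **FL**, which is also SFL-V1 with $\tilde\tau=\tau$, gives each client its own head $v_n$. Each pair $(u_n,v_n)$ follows the gradient flow of $F_n$ for time $h$, and both parts are averaged. Here we set $\kappa=1$.
- **SL** passes one model through the clients in any order. Each client runs its gradient flow for time $h$.

We write $w^t$ for the global predictor at the start of round $t$, and $w_n^t(s)$ for the predictor of client $n$ during that round. The local predictors just before aggregation are $W^t=(w_n^t(h))_{n\le N}$. The *training loss* is the excess loss recorded along the round:

$$\mathcal L^t=\frac1{Nh}\sum_{n=1}^N\int_0^h\big(L_n(w_n^t(s))-\min L_n\big)\,ds. \tag{3}$$

### 2.3 Client Disagreement

For $W=(w_1,\dots,w_N)$ with mean $\bar W$, define the standard deviation of channel $j$ across clients and the total disagreement:

$$\sigma_j(W)=\Big(\frac1N\sum_{n=1}^N|w_{nj}-\bar W_j|^2\Big)^{1/2},\qquad \Omega(W)=\sum_{j=1}^k\sigma_j(W).$$

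The *minimum-disagreement program* is the convex problem

$$\Omega^*=\min\big\{\Omega(W):\ w_n\in\arg\min L_n\ \text{ for all } n\big\}. \tag{4}$$

Its solution set is denoted by $\mathcal W^*$.

## 3 Convergence Analysis

### 3.1 Assumptions

**Assumption 3.1** (*Enough pooled data*). The matrix $\sum_nX_n^\top X_n$ is positive definite.

An individual client may have far fewer than $d$ samples.

**Assumption 3.2** (*Heterogeneity*). The losses $L_1,\dots,L_N$ have no common minimizer.

Equivalently, $\Omega^*>0$. We impose no upper bound on the heterogeneity.

**Assumption 3.3** (*Initialization*). For all $j$, $(v_j^0)^2>\kappa|u_j^0|^2$.

This holds, for example, when $u^0=0$ and no entry of the head is zero.

### 3.2 Imbalance across the Cut

Let $q_j^t=(v_j^t)^2-\kappa|u_j^t|^2$ be the imbalance of channel $j$ at the start of round $t$. Let $\operatorname{Var}$ denote the total variance across clients just before aggregation.

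**Proposition 3.4** (*Aggregation increases the imbalance*). Under Assumption 3.3,

$$q_j^{t+1}-q_j^t=\begin{cases}\kappa\operatorname{Var}(u_{nj})&\text{for the flow (2)},\\ \operatorname{Var}(u_{nj})-\operatorname{Var}(v_{nj})&\text{for FL},\end{cases} \tag{5}$$

and the right side is nonnegative in both cases.

The following informal picture is not used in the proofs, but it explains the results. The head grows on channels where the clients disagree. A larger $v_j$ makes channel $j$ cheaper for the clients to change, so they move their disagreement onto it. For large $v_j$, (5) reads $\Delta(v_j^2)\approx\kappa\sigma_j^2/v_j^2$, which suggests $v_j^2\propto\sigma_j$. This is the reweighting rule for minimizing $\sum_j\sigma_j$.

### 3.3 Results under Arbitrary Heterogeneity

**Theorem 3.5** (*SFL-V2, SFL-V1 and FL*). Let Assumptions 3.1–3.3 hold. There is $\epsilon_0>0$, depending only on the data, $\kappa$ and $(u^0,v^0)$, with the following property. Start the algorithm at $(u^0/b,\,bv^0)$, where $b\ge1$ and $\min\{h,b^{-2}\}\le\epsilon_0$. Then the following hold as $T\to\infty$.

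**(a) Limit.** $\operatorname{dist}(W^T,\mathcal W^*)\to0$ and $w^{T+1}-\bar W^T\to0$.

**(b) Training loss.**
$$\mathcal L^T=(1+o(1))\,\frac{\Omega^*}{4h\sqrt{2\kappa T}}.$$

**(c) Server-side model.** $|v^T|^2/\sqrt{2\kappa T}\to\Omega^*$. If $\mathcal W^*=\{W^*\}$, then $(v_j^T)^2/\sqrt{2\kappa T}\to\sigma_j(W^*)$ for every $j$.

Taking $b=1$ covers all sufficiently small learning rates. Taking $b$ large, which leaves the initial predictor unchanged, covers every round length.

**Proposition 3.6** (*SL*). Under Assumptions 3.1 and 3.2, SL has $\mathcal L^t\ge c\min\{1,h^{-2}\}$ in every round. The constant $c>0$ depends only on the data and the initialization.

**Corollary 3.7** (*Stochastic gradient steps*). In the setting of Theorem 3.5, run the discrete algorithm with $\eta=h/\tau$ and independently sampled, unbiased mini-batch gradients. For every $\delta>0$ there is $T_0$ with the following property. For each $T\ge T_0$ and all sufficiently large $\tau$, we have $\operatorname{dist}(W^T,\mathcal W^*)\le\delta$ with probability at least $1-\delta$.

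**Choice of learning rate.** A smaller learning rate does not change the limit set. Suppose that every $X_n$ has full column rank. Then (4) has a single feasible point, and

$$w^T\to\frac1N\sum_n\arg\min L_n .$$

Thus arbitrarily frequent aggregation ends at the same model as one-shot averaging. For example, take $L_1=\frac12w^2$ and $L_2=\frac92(w-1)^2$. The global minimizer is $0.9$, but $w^T\to0.5$ and $f(w^T)-\min f\to0.4$ for every small $h$. Smoothness-based bounds do not apply here, since by part (c) the curvature grows like $\sqrt T$.

**Comparison among SFL, FL and SL.** At a common $h$, reaching training loss $\delta$ takes $(1+o(1))\,\Omega^{*2}/(32\kappa h^2\delta^2)$ rounds as $\delta\to0$. SFL-V2 therefore needs $N$ times fewer rounds than FL, and SL never gets there. This agrees qualitatively with the experiments in [10]. The factor $N$ concerns the training loss (3) and comes from the unaveraged server steps. FL has the same limit set, and it would match the rate if its head used an $N$ times larger learning rate.

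**Impact of the cut layer.** Placing both layers on the clients gives FL. Placing both on the server gives centralized gradient flow, whose training loss is bounded away from zero by Assumption 3.2. The interior cut has the smallest asymptotic training loss of the three.

### 3.4 Results under Sparse Heterogeneity

Now let every channel be scalar, so that $k=d$. Client $n$ has $D$ samples, with $X_n\in\mathbb R^{D\times d}$ having independent standard Gaussian entries and $y_n=X_nw_n^\natural$. The true models $W^\natural=(w_n^\natural)$ are fixed and may be dense. They differ on a set $J=\{j:\sigma_j(W^\natural)>0\}$ of size $p\ge1$, which is unknown to the algorithm. The population loss is minimized at $\bar W^\natural$.

**Theorem 3.8** (*Exact recovery*). There is an absolute constant $C_0$ such that the following holds for all $\theta,\delta\in(0,1)$. Suppose that

$$ND\ge C_0d,\qquad D\ge C_0\,\theta^{-1}p\log(Nd/\delta).$$

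Then, with probability at least $1-\delta$, Assumptions 3.1 and 3.2 hold and $\mathcal W^*=\{W^\natural\}$. On the same event, every run covered by Theorem 3.5 satisfies

$$W^T\to W^\natural,\qquad w^T\to\bar W^\natural,\qquad \frac1T\sum_{t\le T}|w^t-\bar W^\natural|^2=O(T^{-1+\theta}).$$

The implied constant depends on the run.

Even if $J$ were known, there would be $d-p+Np$ unknowns. For fixed $\theta$, the sample size is therefore optimal up to the logarithm.

**Proposition 3.9** (*Linear estimators fail*). Let $\hat w=\sum_nB_ny_n$, where the matrices $B_n$ depend only on the features and $\sum_nB_nX_n=I$. Let $w_n^\natural=w_0\pm\zeta e_j$, with one uniformly random coordinate $j$ and independent uniform signs. Then, for every choice of features,

$$\mathbb E\,|\hat w-\bar W^\natural|^2\ge\zeta^2\,\frac{d-D}{ND}.$$

**Impact of client drift.** Proposition 3.9 covers the exact minimizer of $f$, and hence any drift-corrected method that converges to it. When $ND\asymp d$ and $D\ll d$, that minimizer has squared error of order $\zeta^2$. Under the sample conditions of Theorem 3.8, the limit of SFL has no error. With many small clients, removing client drift can thus make the trained model worse.

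## 4 Conclusion

On two-layer networks with fixed gates, SFL solves a convex multi-task problem in place of the global one. Its head records how much the clients disagree on each channel. This description gives the limit, the exact asymptotic training loss, and a regime in which SFL beats the minimizer of its own objective.

Our analysis has several limitations.

- It assumes fixed gates, squared loss, equal client weights, full participation, no weight decay, and Assumption 3.3.
- It takes $\tau\to\infty$ before $T\to\infty$. At a fixed $\eta$, the flow stops being an accurate model once $\eta|v|^2$ is of order one, and we make no claim beyond that point.
- It does not cover the variant of SFL-V2 in which one client finishes all its local steps before the next begins.

Extending the result to trainable gates and deeper server-side models remains open.

# Appendix

Appendix A sets up the notation and proves the one-round lemmas. Appendix B proves Theorem 3.5 and Corollary 3.7. Appendix C proves Theorem 3.8. Appendix D proves the two lower bounds.

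## A Notations and Technical Lemmas

### A.1 Notations

The substitution $u\to\kappa^{1/4}u$, $v\to\kappa^{-1/4}v$, $s\to\sqrt\kappa\,s$ turns (2) into the case $\kappa=1$ with round length $\sqrt\kappa\,h$. It preserves the predictors and $\mathcal L^t$. We therefore **assume $\kappa=1$**. By flipping the sign of $(u_j,v_j)$ where necessary, we also assume $v_j^0>0$. All flows exist on $[0,h]$, since they are gradient flows of smooth nonnegative functions.

Equip $\mathcal H=(\mathbb R^d)^N$ and $\mathcal R=\prod_n\operatorname{range}(X_n)$ with the inner product $\frac1N\sum_n\langle\cdot,\cdot\rangle$ and its norm $\|\cdot\|$. Identify $\mathbb R^d$ with the constant tuples in $\mathcal H$. Let $\Pi$ be averaging, which is the orthogonal projection onto them. A subscript $j$ selects a channel, so $\sigma_j(W)=\|W_j-\Pi W_j\|$.

The map $A:\mathcal H\to\mathcal R$ given by $AW=(X_nw_n)_n$ is onto. Projecting each $y_n$ onto the range of $X_n$ changes $L_n$ only by a constant, so we assume $y\in\mathcal R$. The constraint in (4) is then $AW=y$.

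Positive constants $c,C$ depend only on the data and $(u^0,v^0)$, and not on $h$, $b$ or $t$. Assumptions 3.1 and 3.2 give

$$\|Aw-y\|\ge c(1+\|w\|)\qquad\text{for all } w\in\mathbb R^d. \tag{6}$$

During a round, write $U=(u_n)_n$, $r(s)=AW(s)-y$ and $G(s)=A^*r(s)$.

**Proof of Proposition 3.4.** With a shared head, $\dot U_j=-v_jG_j$ and $\dot v_j=-\langle U_j,G_j\rangle$. Hence $v_j^2-\|U_j\|^2$ is constant during the round. Averaging lowers $\|U_j\|^2$ by $\operatorname{Var}(u_{nj})$, which proves the first case.

In FL, the same calculation for each client gives $v_{nj}=(q_j+|u_{nj}|^2)^{1/2}$. Averaging gives the second case. The increment is nonnegative because this function of $u_{nj}$ is 1-Lipschitz. ∎

In both cases the predictors obey

$$\dot W=-M(s)G(s),\qquad M(s)=\operatorname{diag}_j\big(q_jI+B(U_j(s))\big). \tag{7}$$

For a shared head, $B(U_j)=\|U_j\|^2I+U_j\otimes U_j$. For FL, $B(U_j)=\operatorname{diag}_n(|u_{nj}|^2I+u_{nj}u_{nj}^\top)$. In both cases $B$ is quadratic in $U_j$ and positive semidefinite.

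Symbols without a time argument refer to the start of the round. A superscript $+$ refers to the start of the next round, and $\Delta q_j=q_j^+-q_j$. The operator $M=M(0)$ commutes with $\Pi$, and $M_j\succeq v_j^2I\succeq q_jI\succeq cb^2I$.

Let $\epsilon=\min\{h,b^{-2}\}$. Let $g(z)=z/(1-e^{-hz})$, which satisfies $\max\{z,1/h\}\le g(z)\le z+1/h$. Define

$$K=AMA^*,\qquad H=g(K),\qquad \alpha=H^{-1}r=\int_0^he^{-sK}r\,ds,\qquad \Lambda=-A^*\alpha,\qquad\lambda=\Pi\Lambda .$$

If $M(s)$ stayed equal to $M$, then $\Lambda$ would be the negative gradient accumulated over the round. We use the scalars

$$\ell=\|\alpha\|,\qquad S_j=\|\Lambda_j-\lambda_j\|^2,\qquad V=\sum_jq_jS_j,\qquad m=\langle\lambda,M\lambda\rangle,$$

$$E=\langle r,\alpha\rangle,\qquad R=\frac1h+\sum_jq_j,\qquad \Gamma=RE .$$

The last of these is our potential. We will show that $\Gamma_t\to\Omega^{*2}$.

Since $A^*$ is injective, $H\succeq K$, $H\succeq I/h$ and $H\succeq cI/\epsilon$, we have

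$$\ell^2\asymp\|\lambda\|^2+\sum_jS_j,\qquad \|\lambda\|^2\le Cm,\qquad V+m\le\langle\Lambda,M\Lambda\rangle\le E,\qquad \ell^2\le\min\{h,C\epsilon\}E. \tag{8}$$

Initially $R_0\le C/\epsilon$ and $E_0\le C\epsilon$, so $\Gamma_0\le C$.

### A.2 Technical Lemmas

Throughout this subsection, we **assume that $\Gamma\le\Xi$ at the start of the round**. Here $\Xi\ge1$ is a fixed power of $\Theta=\log(1/\epsilon)$, chosen in Appendix B.1.

We write $\tilde O(x)$ for a quantity of norm at most $C\Xi^Cx$. Each quantity $\tilde O(\sqrt\epsilon)$ below is as small as we like once $\epsilon_0$ is small. Constants written as $C$ do not depend on $\Xi$.

**Lemma A.1** (*Sizes*). We have $\Gamma\ge c$, and $\|w\|$, $\|u\|$, $\|r\|$ are $\tilde O(1)$. Moreover,

$$\ell=\tilde O(\epsilon),\qquad E=\tilde O(\ell),\qquad v_j^2=q_j+\tilde O(1),\qquad E\le V+m+\ell^2/h+\tilde O(\ell^2).$$

*Proof.* Since $|u_j|^2\le|w_j|$, we have $\|H\|\le C(R+\|w\|)\le CR(1+\|w\|)$. By (6),

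$$c(1+\|w\|)^2\le\|r\|^2\le\|H\|E\le C\Gamma(1+\|w\|).$$

Thus $1+\|w\|\le C\Gamma$, which proves the first sentence. Next, $\ell\le C\epsilon\|r\|$, $E\le\|r\|\ell$ and $v_j^2=q_j+|u_j|^2$. The last bound follows from $H\preceq K+I/h$ and $\|B(u_j)\|=\tilde O(1)$. ∎

**Lemma A.2** (*One-round update*). The following estimates hold.

(i) $\int_0^h\|r(s)\|\,ds\le C\ell$ and $\int_0^h\|r(s)-e^{-sK}r\|^2ds=\tilde O(\ell^4)$.

(ii) $W(h)=w+M\Lambda+M^{1/2}\tilde O(\ell^2)$ and $w^+=w+M\lambda+M^{1/2}\tilde O(\ell^2)$.

(iii) $u^+-u=\tilde O(\sqrt m+\ell^2)$.

(iv) $\sqrt{\Delta q_j}\ge\sqrt{q_jS_j}-\tilde O(\ell^2)$ and $\Delta q_j=q_jS_j+\tilde O(\ell^2)$.

*Proof.* Let $\hat\ell=\int_0^h\|r(s)\|ds$. By (7), $\|r(s)\|$ is nonincreasing and is at most $e^{-cb^2s}\|r\|$. Hence $\hat\ell=\tilde O(\epsilon)$. Also,

$$\frac d{ds}\|U\|^2=-2\langle r(s),r(s)+y\rangle\le C\|r(s)\|,$$

so $\|U(s)\|=\tilde O(1)$ throughout the round.

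Every head weight moves at speed at most $C\|U(s)\|\|r(s)\|$, so it changes by $\tilde O(\hat\ell)$ during the round. With $\hat\Lambda(s)=-\int_0^sG$, this gives

$$U_j(s)=u_j+v_j\hat\Lambda_j(s)+\tilde O(\hat\ell^2). \tag{9}$$

In particular $U_j(s)-u_j=\tilde O(\sqrt{q_j}\,\hat\ell)$, and so $\|M^{-1/2}(M(s)-M)\|=\tilde O(\hat\ell)$. The forcing term $\varphi(s)=M^{-1/2}(M(s)-M)G(s)$ therefore satisfies $\int_0^h\|\varphi\|=\tilde O(\hat\ell^2)$.

*Comparison with the linearized flow.* Put

$$\xi(s)=M^{-1/2}\Big(W(s)-w+MA^*\int_0^se^{-s'K}r\,ds'\Big),\qquad \hat r(s)=AM^{1/2}\xi(s)=r(s)-e^{-sK}r .$$

Then $\xi(0)=0$ and $\dot\xi=-M^{1/2}A^*\hat r-\varphi$. Hence $\frac12\frac d{ds}\|\xi\|^2=-\|\hat r\|^2-\langle\xi,\varphi\rangle$, which gives

$$\sup_s\|\xi(s)\|=\tilde O(\hat\ell^2),\qquad\int_0^h\|\hat r\|^2=\tilde O(\hat\ell^4).$$

We also have $\frac d{ds}\hat r=-K\hat r-AM^{1/2}\varphi$. If $\mu_i\ge c$ are the eigenvalues of $K$, then

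$$\int_0^\infty\|e^{-sK}AM^{1/2}\|\,ds=\int_0^\infty\|e^{-sK}K^{1/2}\|\,ds\le\sum_i\mu_i^{-1/2}\le C.$$

Variation of constants now gives $\int_0^h\|\hat r\|=\tilde O(\hat\ell^2)$.

In an eigenbasis of $K$, no coordinate of $e^{-sK}r$ changes sign. Thus $\int_0^h\|e^{-sK}r\|ds\le\sum_i|\alpha_i|\le C\ell$. It follows that $\hat\ell\le C\ell+\tilde O(\epsilon)\hat\ell$, so $\hat\ell\le C\ell$. This proves (i) and the first half of (ii).

*Aggregation.* With a shared head, $w^+=\Pi W(h)$. In FL, $w_j^+$ differs from $\Pi W_j(h)$ by the covariance of $v_{nj}(h)$ and $u_{nj}(h)$, which is $\tilde O(\sqrt{q_j}\,\ell^2)$. This completes (ii).

Integrating $\dot W=-MG-M^{1/2}\varphi$ gives $M^{1/2}(\hat\Lambda(h)-\Lambda)=\xi(h)+\int_0^h\varphi=\tilde O(\ell^2)$. Since $M_j\succeq v_j^2I$, (9) becomes

$$U_j(h)=u_j+v_j\Lambda_j+\tilde O(\ell^2).$$

Averaging proves (iii). Centering gives $\sigma_j(U(h))=v_j\sqrt{S_j}+\tilde O(\ell^2)$.

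*Imbalance.* Let $v_j^{\max}=v_j+\tilde O(\ell)$ be the largest head weight on channel $j$ at time $h$. We claim that

$$\frac{\sqrt{q_j}}{v_j^{\max}}\,\sigma_j(U(h))\le\sqrt{\Delta q_j}\le\sigma_j(U(h)).$$

For a shared head this is immediate from (5). For FL, it follows from (5) because $x\mapsto(q_j+|x|^2)^{1/2}$ has squared Lipschitz constant $1-q_j/(v_j^{\max})^2$ on the ball of radius $\max_n|u_{nj}(h)|$.

The left inequality, together with $\sqrt{q_j}\le v_j$ and $\sqrt{S_j}\le C\ell$, gives the first part of (iv). Squaring both bounds and using $v_j^2S_j\le E\le1$ gives the second part. ∎

**Lemma A.3** (*Effect of a finite round length*). Let $\beta(z)=g(z)-z=z/(e^{hz}-1)$. For positive definite operators $K_1,K_2$ on $\mathcal R$,

$$\|\beta(K_2)-\beta(K_1)\|\le C\|K_2-K_1\|.$$

If $K_1\preceq K_2\preceq(1+\delta)K_1$, then also $\|\beta(K_2)-\beta(K_1)\|\le C\delta/h$.

*Proof.* Let $e_1,e_2$ be unit eigenvectors of $K_1,K_2$ with eigenvalues $z_1,z_2$. Then

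$$\langle e_2,(\beta(K_2)-\beta(K_1))e_1\rangle=\frac{\beta(z_2)-\beta(z_1)}{z_2-z_1}\,\langle e_2,(K_2-K_1)e_1\rangle,$$

where the left side is zero if $z_1=z_2$. The dimension is fixed, so it suffices to bound these entries. The first claim follows from $|\beta'|\le C$.

For the second claim, $|z\beta'(z)|\le C/h$ gives

$$|\beta(z_2)-\beta(z_1)|\le\frac Ch\Big|\log\frac{z_2}{z_1}\Big|\le\frac Ch\,\frac{|z_2-z_1|}{\sqrt{z_1z_2}} .$$

Since $0\preceq K_2-K_1\preceq\delta K_1\preceq\delta K_2$, Cauchy–Schwarz gives $|\langle e_2,(K_2-K_1)e_1\rangle|\le\delta\sqrt{z_1z_2}$. ∎

**Lemma A.4** (*One-round descent*). Let $Z=\sum_jS_j\min\{q_j,1/h\}$. Then

$$E^+\le E-\frac m2-\sum_jq_jS_j^2+C\ell^2Z+\tilde O(\ell^4).$$

*Proof.* Let $\omega=\sqrt m+\ell^2=\tilde O(\sqrt\epsilon)$ and $P=\operatorname{diag}_j(q_jS_jI)$. By Lemma A.2(iii) and (iv), $M^+=M+P+\tilde O(\omega)$.

*Change of $H$.* The $j$th block of $P$ adds to $K$ a positive semidefinite operator that is at most $S_jK$ and has norm at most $Cq_jS_j$. Apply Lemma A.3 to one block at a time, and then to the remainder $\tilde O(\omega)$. This gives

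$$H^+-H=APA^*+N_1,\qquad\|N_1\|\le CZ+\tilde O(\omega). \tag{10}$$

Let $N_2=H^{-1/2}(H^+-H)H^{-1/2}$. We have $APA^*\preceq C\ell^2H$, $hZ\le C\ell^2$ and $\|H^{-1}\|\le\min\{h,C\}$. Hence $\|N_2\|=\tilde O(\omega)\le\frac12$.

*Change of $r$.* Let $a=H^{-1/2}r$ and $a'=H^{-1/2}r^+$, so that $\|a\|^2=E$. By Lemma A.2(ii), $w^+-w=M^{1/2}(M^{1/2}\lambda+\xi')$ with $\xi'=\tilde O(\ell^2)$. Since $\|H^{-1/2}AM^{1/2}\|\le1$,

$$\|a'-a\|\le\|M^{1/2}\lambda+\xi'\|=\tilde O(\omega).$$

Since $w^+-w$ is a constant tuple,

$$\langle a,a'-a\rangle=-\langle\lambda,w^+-w\rangle=-\langle M^{1/2}\lambda,M^{1/2}\lambda+\xi'\rangle .$$

Together these give $\|a'\|^2\le E-m+\|\xi'\|^2\le2E$.

*Combination.* Using $(I+N_2)^{-1}\preceq I-N_2+2N_2^2$, we obtain

$$E^+=\langle a',(I+N_2)^{-1}a'\rangle\le E-m-\langle a,N_2a\rangle+\tilde O(\ell^4+\omega^2\sqrt E).$$

By (10) and $\|\Lambda_j\|^2\ge S_j$,

$$\langle a,N_2a\rangle=\langle\alpha,(H^+-H)\alpha\rangle\ge\sum_jq_jS_j^2-C\ell^2Z-\tilde O(\ell^2\omega).$$

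Each of $\tilde O(\omega^2\sqrt E)$ and $\tilde O(\ell^2\omega)$ is at most $m/4+\tilde O(\ell^4)$. The lemma follows. ∎

## B Proof of Theorem 3.5

### B.1 The potential converges

Consider a round with $\Gamma\le\Xi$, and let $\nu=\ell^2/E$. Cauchy–Schwarz gives $\sum_jq_jS_j^2\ge V^2/R$, and Lemma A.2(iv) gives $R^+=R+V+\tilde O(\ell^2)$. Lemma A.4 and $\log x\le x-1$ then yield

$$\log\frac{\Gamma^+}\Gamma\le-\frac m{2E}+\frac VR\cdot\frac{E-V}E+C\nu Z+\tilde O\Big(\nu\ell^2+\frac{\ell^2}R\Big).$$

By Lemma A.1, $1/R\le CE=\tilde O(\nu)$ and $(E-V)/E\le m/E+\nu/h+\tilde O(\nu)$. Also $V/R\le C\ell^2$ and $V/(hR)\le Z$. Therefore

$$\log\frac{\Gamma^+}\Gamma\le-\frac m{3E}+C\nu Z+\tilde O(\nu\ell^2). \tag{11}$$

**Charging the errors to the imbalance.** Define the nonincreasing functions

$$\chi_1(q)=\min\{h,1/q\}\,\mathbf 1\{hq\le\Theta\}+\frac1{q\max\{\Theta,hq\}},\qquad\chi_2(q)=\sqrt\epsilon\,q^{-3/2}.$$

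We claim that

$$\nu\ell^2\le Cm+C\sum_j\chi_2(q_j)\Delta q_j,\qquad \nu Z\le Cm+C\sum_j\chi_1(q_j)\Delta q_j+\tilde O(\ell^4). \tag{12}$$

Let $i$ maximize $S_i$. If $\|\lambda\|^2\ge S_i$, then $\ell^2\le Cm$. Both claims then follow from $\nu\le C$ and $Z\le E$.

Otherwise $\ell^2\le CS_i$, and Lemma A.2(iv) gives $q_iS_i\le2\Delta q_i$. By (8), $\nu\le C\min\{\epsilon,1/q_i\}\le C\sqrt{\epsilon/q_i}$. This proves the first claim. For the second, we bound each term of $\nu Z$.

- If $hq_j\le\Theta$, then $\nu\le h$ and Lemma A.2(iv) give
$$\nu S_j\min\{q_j,1/h\}\le\min\{h,1/q_j\}\,q_jS_j\le2\chi_1(q_j)\Delta q_j+\tilde O(\ell^4).$$

- If $hq_j>\Theta$, then $E\ge\max\{q_i,q_j\}S_j$ gives
$$\frac{\nu S_j}h\le\frac{CS_i}{\max\{hq_i,hq_j\}}\le C\chi_1(q_i)\Delta q_i .$$

This proves (12).

Now insert (12) into (11). We have $\ell^4\le\nu\ell^2$, and $\tilde O(m)\le m/(12E)$ because $E=\tilde O(\epsilon)$. Hence

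$$\log\frac{\Gamma^+}\Gamma+\frac m{4E}+\frac{\ell^4}E\le\sum_j\big(C\chi_1(q_j)+C\Xi^C\chi_2(q_j)\big)\Delta q_j. \tag{13}$$

**Summing over rounds.** Lemma A.2(iv) gives $q_j^+\le2q_j$. For any nonincreasing $\chi\ge0$, it follows that

$$\sum_t\chi(q_j^t)\Delta q_j^t\le2\int_{q_j^0/2}^\infty\chi(q)\,dq .$$

Here $q_j^0$ is the imbalance of the scaled initial point, so $q_j^0\ge c$ and $hq_j^0\ge c\epsilon$. Therefore

$$\int_{q_j^0/2}^\infty\chi_1\le1+\log\Theta+\frac{1+\log^+(2\Theta/(hq_j^0))}\Theta\le C+\log\Theta,\qquad\int_{q_j^0/2}^\infty\chi_2\le C\sqrt\epsilon .$$

Consequently, if $\Gamma_t\le\Xi$ for all $t<T$, then

$$\log\Gamma_T\le C_1(1+\log\Theta)+C\Xi^C\sqrt\epsilon,$$

with $C_1$ independent of $\Xi$. Choose $\Xi=\Theta^{C_1+1}$. For small $\epsilon_0$, the right side is at most $\log\Xi$, and $\Gamma_0\le\Xi$. By induction, $\Gamma_t\le\Xi$ for all $t$.

From now on, $h$ and $b$ are fixed and constants may depend on them, so $\tilde O$ becomes $O$. The right side of (13) is summable over rounds, and $\Gamma_t\ge c$. Hence, for some $\gamma>0$,

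$$\Gamma_t\to\gamma^2,\qquad\sum_t\frac{m_t}{E_t}<\infty,\qquad\sum_t\frac{\ell_t^4}{E_t}<\infty. \tag{14}$$

Since $E_t\le C\ell_t$, both $\sum_t\ell_t^3$ and $\sum_tE_t^3$ are finite. In particular, $\ell_t\to0$, $E_t\to0$ and $R_t\to\infty$.

### B.2 Identification of the limit

Lemma A.2(iv) gives $\log(q_j^+/q_j)\ge S_j-C\ell^3$. Therefore, for every channel $j$,

$$\sum_{t<T}S_j^t\le\log R_T+C. \tag{15}$$

By Assumption 3.1, $\Omega(W)+\|AW\|$ is a norm on $\mathcal H$, so $\mathcal W^*$ is nonempty and compact. Take $W^*\in\mathcal W^*$. Since $r=A(w-W^*)$ and $w$ is bounded,

$$E=\langle\Lambda,W^*-w\rangle\le\sum_j\sigma_j(W^*)\sqrt{S_j}+C\sqrt m .$$

Multiply by $E$, sum over $t<T$, and write $I_T=\sum_{t<T}E_t^2$. The last term contributes a bounded amount, because

$$\sum_tE_t\sqrt{m_t}\le\Big(\sum_tE_t^3\Big)^{1/2}\Big(\sum_tm_t/E_t\Big)^{1/2}<\infty .$$

Cauchy–Schwarz and (15) then give

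$$I_T\le\Omega^*\sqrt{I_T(\log R_T+C)}+C. \tag{16}$$

On the other hand,

$$\log\frac{R^+}R\le\frac{E+C\ell^2}R\le\frac{E^2}\Gamma+C\ell^3 .$$

Since $R_T\to\infty$, it follows that $I_T\to\infty$ and $\log R_T\le(1+o(1))I_T/\gamma^2$. Dividing (16) by $I_T$ yields $\gamma\le\Omega^*$.

We have $R\ell^2\le C$, and $\|r(s)\|$ is nonincreasing in $s$. Lemma A.2(i) and (ii) therefore imply

$$\|AW^t-y\|=O(\ell_t),\qquad \sigma_j(W^t)=q_j^t\sqrt{S_j^t}+O(\ell_t),\qquad w^{t+1}=\Pi W^t+O(\ell_t). \tag{17}$$

By Cauchy–Schwarz,

$$\Omega(W^t)\le\sqrt{R_tV_t}+o(1)\le\sqrt{\Gamma_t}+o(1)\le\Omega^*+o(1). \tag{18}$$

Thus $(W^t)$ is bounded, and every limit point is feasible for (4) with disagreement at most $\Omega^*$. This proves part (a).

It also shows that $\Omega(W^t)\to\Omega^*$. All the inequalities in (18) are therefore asymptotically equalities, so $\gamma=\Omega^*$ and $V_t/E_t\to1$.

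### B.3 Growth of the head and the training loss

By Lemma A.2(iv) and Appendix B.2,

$$R_{t+1}^2-R_t^2=2\Omega^{*2}+o(1)+O(\nu_t).$$

Since $\nu_t\le h$, we first obtain $R_T=O(\sqrt T)$, and hence $1/E_T=O(\sqrt T)$. Then (14) gives

$$\sum_{t<T}\nu_t\le\Big(\sum_t\ell_t^4/E_t\Big)^{1/2}\Big(\sum_{t<T}1/E_t\Big)^{1/2}=O(T^{3/4}).$$

Therefore $R_T\sim\Omega^*\sqrt{2T}$ and $E_T\sim\Omega^*/\sqrt{2T}$.

If $\mathcal W^*=\{W^*\}$, then (17) gives in the same way

$$(q_j^{t+1})^2-(q_j^t)^2=2\sigma_j(W^*)^2+o(1)+O(\nu_t).$$

Summing and using $v_j^2=q_j+O(1)$ proves part (c).

For part (b), the identity $e^{-hK}H=H-K$ gives

$$\int_0^h\|e^{-sK}r\|^2ds=\tfrac12\langle\alpha,(I+e^{-hK})r\rangle=\tfrac12E+\tfrac12\langle\alpha,(H-K)\alpha\rangle .$$

Here $0\le\langle\alpha,(H-K)\alpha\rangle\le E-V=o(E)$. By Lemma A.2(i) and $\ell^4=o(E)$,

$$\mathcal L^T=\frac1{2h}\int_0^h\|r(s)\|^2ds=(1+o(1))\frac{E_T}{4h}.$$

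Undoing the substitution of Appendix A.1 restores $\kappa$ and completes the proof. ∎

### B.4 Proof of Corollary 3.7

Choose $T_0$ so that the flow has $\operatorname{dist}(W^T,\mathcal W^*)\le\delta/2$ for all $T\ge T_0$, and fix such a $T$. Up to the end of round $T$, the flow stays in a compact set. Stop the discrete algorithm when it leaves the unit neighborhood of that set.

Before stopping, all sample gradients are bounded and Lipschitz. In any client order, one iteration is an Euler step of the flow, plus a martingale difference of size $O(\eta)$, plus an error $O(\eta^2)$. For SFL-V1 this applies to the mean of the server copies, which differ from one another by $O(\eta\tilde\tau)$.

Averaging is nonexpansive. Doob's inequality and Grönwall's lemma therefore show that the largest deviation from the flow is $O(\sqrt\eta)$ in probability. As $\tau\to\infty$, the probability of stopping tends to zero, and the corollary follows. ∎

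## C Proof of Theorem 3.8

### C.1 A dual certificate gives a rate

Let $\mathcal T=\{W:\sigma_j(W)=0\text{ for all }j\notin J\}$ and $w^\natural=\bar W^\natural$.

**Lemma C.1.** Suppose that $A$ is injective on $\mathcal T$, and that some $\Lambda^\natural\in\operatorname{range}(A^*)$ satisfies

$$\Pi\Lambda^\natural=0,\qquad \Lambda_j^\natural=\frac{W_j^\natural-w_j^\natural}{\sigma_j(W^\natural)}\quad(j\in J),\qquad\|\Lambda_j^\natural\|^2<\theta\quad(j\notin J).$$

Then all the conclusions of Theorem 3.8 hold.

*Proof.* The subspace $\mathcal T$ contains $W^\natural$ and all constant tuples, and $W^\natural$ is not constant. Injectivity therefore gives Assumptions 3.1 and 3.2.

Every feasible $W$ has $\langle\Lambda^\natural,W\rangle=\langle\Lambda^\natural,W^\natural\rangle=\Omega(W^\natural)$. Hence

$$\Omega(W)\ge\Omega(W^\natural)+(1-\sqrt\theta)\sum_{j\notin J}\sigma_j(W).$$

Every minimizer thus lies in $\mathcal T$, and so equals $W^\natural$. Theorem 3.5 gives convergence, and also $q_j^t\sim\sigma_j(W^\natural)\sqrt{2t}$ for $j\in J$. It remains to prove the rate.

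*A comparison vector.* Injectivity implies that $A^*$, followed by the orthogonal projection onto $\mathcal T$, is onto $\mathcal T$. We can therefore choose vectors $\Lambda^\circ=-A^*\alpha^\circ$, depending on $t$, such that

$$\Pi\Lambda^\circ=0,\qquad\Lambda_j^\circ=(W_j^\natural-w_j^\natural)/q_j\quad(j\in J),\qquad\sqrt{2t}\,\Lambda^\circ\to\Lambda^\natural .$$

Let $Q$ act as $q_j(I-\Pi)$ on the channels in $J$, and as zero on the others. Let $H_0=H-AQA^*$, which is positive semidefinite because $M\succeq Q$.

Since $W^\natural-w^\natural=Q\Lambda^\circ$, the equation $H\alpha=r$ reads

$$(H-H_0)(\alpha-\alpha^\circ)+H_0\alpha=A(w-w^\natural).$$

Take the inner product with $2(\alpha-\alpha^\circ)$. The right side becomes $2\langle\lambda,w^\natural-w\rangle$. With $x=\|w-w^\natural\|$, we obtain

$$\|\alpha\|_{H_0}^2+\|\alpha-\alpha^\circ\|_H^2\le\|\alpha^\circ\|_{H_0}^2+Cx\sqrt m. \tag{19}$$

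Choose $\theta'\in(0,\theta)$ larger than every $\|\Lambda_j^\natural\|^2$ with $j\notin J$. Let $\rho=C_2+\sum_{j\notin J}q_j$, where $C_2$ is a large constant. For large $t$,

$$\|\alpha^\circ\|_{H_0}^2\le\sum_{j\notin J}q_j\|\Lambda_j^\circ\|^2+\frac Ct\le\frac{\theta'\rho}{2t}.$$

Put $Y=\theta'\rho/(2t)+Cx\sqrt m$. Since $\|\alpha^\circ\|^2=O(1/t)$, (19) gives

$$\sum_{j\notin J}q_jS_j\le Y,\qquad\ell^2\le CY. \tag{20}$$

*Two recursions.* By injectivity, $\|AW\|+\sum_{j\notin J}\sigma_j(W)$ is a norm. Apply it to $W^t-W^\natural$, and use (17), (20) and Cauchy–Schwarz. This gives

$$x_{t+1}^2\le C\rho_tY_t\le\tfrac12x_t^2+C\rho_t^2(1/t+m_t).$$

Since $\rho_t$ is nondecreasing, $z_t=x_t/\rho_t$ satisfies $z_{t+1}^2\le\frac12z_t^2+C(1/t+m_t)$. By (14) and $E_t\asymp t^{-1/2}$, the series $\sum_t\sqrt t\,m_t$ converges. Therefore

$$\sum_{t\le T}z_t^2=O(\log T),\qquad\sum_{t\ge1}\frac{z_t^2}{\sqrt t}<\infty,\qquad\sum_tz_t\sqrt{m_t}<\infty,$$

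where the last bound follows by Cauchy–Schwarz.

Lemma A.2(iv) and (20) give

$$\rho_{t+1}\le\rho_t\Big(1+\frac{\theta'}{2t}+Cz_t\sqrt{m_t}\Big)+C\ell_t^2 .$$

By (8), (14) and (15), $\sum_{t<T}\ell_t^2=O(\log T)$. Hence $\rho_T=O(T^{\theta'/2}\log T)$, and

$$\sum_{t\le T}x_t^2\le\rho_T^2\sum_{t\le T}z_t^2=O(T^{\theta'}\log^3T)=O(T^\theta).\qquad∎$$

### C.2 Construction of the certificate

In this subsection, constants are absolute and $|\cdot|$ is the unnormalized Euclidean norm. We use three standard facts [21, 2].

1. An $n_1\times n_2$ standard Gaussian matrix with $n_1\ge n_2$ has smallest singular value at least $\sqrt{n_1}-\sqrt{n_2}-t$, with probability at least $1-e^{-t^2/2}$.
2. A standard Gaussian vector in $\mathbb R^{n_1}$ has squared norm at most $2n_1$, with probability at least $1-e^{-cn_1}$.
3. A uniform unit vector $\vartheta$ in $\mathbb R^{n_1}$ satisfies $\Pr(|\langle\vartheta,z\rangle|>t|z|)\le2e^{-n_1t^2/2}$ for every fixed $z$.

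Let $X_{n,J}$ consist of the columns of $X_n$ indexed by $J$. Define $\xi_n\in\mathbb R^J$ by $\xi_{nj}=(w_{nj}^\natural-\bar W_j^\natural)/\sigma_j(W^\natural)$. Then $\sum_n\xi_n=0$ and $\sum_n|\xi_n|^2=Np$.

Except with probability $Ne^{-cD}$, every $X_{n,J}$ has smallest singular value at least $\sqrt D/2$. On this event, the vectors

$$a_n^0=X_{n,J}(X_{n,J}^\top X_{n,J})^{-1}\xi_n$$

satisfy $X_{n,J}^\top a_n^0=\xi_n$. Their concatenation $a^0\in\mathbb R^{ND}$ has $|a^0|^2\le4Np/D$.

Let $\mathcal K=\prod_n\ker X_{n,J}^\top$, which has dimension $N(D-p)\ge ND/2$. Let $d'=\lfloor\frac14\dim\mathcal K\rfloor$, so that $d'\ge\max\{d,ND/10\}$. Stack the columns outside $J$ over all clients. Append independent Gaussian columns to obtain a matrix $\Phi\in\mathbb R^{ND\times d'}$.

The matrix $\Phi$ is independent of $a^0$ and $\mathcal K$. Except with probability $(d+2)e^{-cND}$, the following statements hold:

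- The projection of $\Phi$ onto $\mathcal K$ has smallest singular value at least $\sqrt{d'}/2$.
- We have $|\Phi^\top a^0|^2\le2d'|a^0|^2$.
- Every original column $\Phi_j$ has $|\Phi_j|^2\le2ND$.

*Injectivity.* Let $W\in\mathcal T$ satisfy $AW=0$. Projecting onto $\mathcal K$ shows that the common coordinates outside $J$ vanish. Since each $X_{n,J}$ is injective, $W=0$.

*The certificate.* The first two statements give $a^1\in\mathcal K$ with $\Phi^\top(a^0+a^1)=0$ and $|a^1|^2\le8|a^0|^2$. Let $\mathcal V$ be the column space of $\Phi$. Let $a$ be the minimum-norm solution of

$$X_{n,J}^\top a_n=\xi_n\quad(n\le N),\qquad a\perp\mathcal V .$$

This solution exists almost surely, and on the events above $|a|^2\le|a^0+a^1|^2\le CNp/D$.

Set $\Lambda^\natural=(X_n^\top a_n)_n$. It has the required values on $J$. It has mean zero because $\sum_n\xi_n=0$ and $a\perp\mathcal V$.

The vector $a$ depends on $\Phi$ only through $\mathcal V$. Condition on $\mathcal V$ and on the matrices $X_{n,J}$. By rotation invariance, each direction $\Phi_j/|\Phi_j|$ is then uniform on the unit sphere of $\mathcal V$. For $j\notin J$, the entry $\Lambda_{nj}^\natural$ is the inner product of $\Phi_j$ with $a_n$ padded by zeros.

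Fact 3 and a union bound now show that, with additional failure probability at most $\delta/2$,

$$(\Lambda_{nj}^\natural)^2\le|\Phi_j|^2\,|a_n|^2\,\frac{2\log(4Nd/\delta)}{d'}\le C|a_n|^2\log(4Nd/\delta)$$

for all $n$ and all $j\notin J$. Averaging over $n$ gives

$$\|\Lambda_j^\natural\|^2\le\frac{Cp}D\log(4Nd/\delta).$$

For large $C_0$, this is less than $\theta$ and the total failure probability is at most $\delta$. Lemma C.1 completes the proof. ∎

## D Comparative Analysis

### D.1 Proof of Proposition 3.6

SL never averages, so each $q_j=v_j^2-|u_j|^2$ is constant for all time. Since $v_j^2+|u_j|^2\le|q_j|+2|w_j|$, the predictor satisfies

$$|\dot w|\le C(1+|w|)\,|X_nw-y_n|$$

while client $n$ trains.

Let $\hat\ell$ be the integral of the active client's residual norm over a whole round, which has duration $Nh$. If $\hat\ell$ is below a small constant, Grönwall's lemma keeps the predictor within $C\hat\ell(1+|w^t|)$ of $w^t$.

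By (6), some client has residual at least $c(1+|w^t|)$ at $w^t$. Its residual then stays above $c/2$ throughout its turn, so $\hat\ell\ge ch/2$. In all cases, $\hat\ell\ge c\min\{1,h\}$. Cauchy–Schwarz gives $\mathcal L^t\ge\hat\ell^2/(2N^2h^2)$, which proves the claim. ∎

### D.2 Proof of Proposition 3.9

Let $P_n=B_nX_n$. These matrices have rank at most $D$ and sum to $I$. Averaging over the signs and the coordinate gives

$$\mathbb E\,|\hat w-\bar W^\natural|^2=\frac{\zeta^2}d\sum_n\Big\|P_n-\frac IN\Big\|_F^2=\frac{\zeta^2}d\Big(\sum_n\|P_n\|_F^2-\frac dN\Big).$$

The rank bound and Cauchy–Schwarz give

$$\sum_n\|P_n\|_F^2\ge\frac1D\sum_n(\operatorname{tr}P_n)^2\ge\frac{d^2}{ND}.$$

Substituting this into the previous identity proves the claim. ∎
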